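# Sharp Limits for Uniqueness of Belief Propagation on Regular Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe classified the signed graphs on which Loopy Belief Propagation (LBP) for binary pairwise models has a unique fixed point regardless of the interaction strengths, and proposed using signs and strengths together. We determine how far this proposal can go on regular graphs. For every degree $d$ and interval $[a,b]$, an explicit inequality in one variable decides whether some $d$-regular signed graph, with parallel edges allowed, has a unique fixed point for all strengths in $[a,b]$ and all external fields. The extremal graphs continue the three exceptional families of the classification. For odd $d\ge 99$, one simple graph, the repulsive complete graph, is extremal for all intervals at once. If only an upper bound on the strengths is known, the best possible threshold is asymptotic to $2/d$, twice the threshold that ignores signs. If all strengths are equal, it is asymptotic to $\sqrt{3/d}$. We also show that, for a suitable fixed degree and strength, recognizing the signed multigraphs with uniqueness for all fields is coNP-hard.

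## 1 Introduction

Loopy Belief Propagation (LBP) approximates the marginals of a graphical model by running Pearl's tree algorithm [1] on a graph with cycles. Its fixed points are the stationary points of the Bethe free energy [2], and there can be several of them. The classical conditions that exclude this [3, 4, 5, 6] ask for weak interactions. On a $d$-regular graph with equal strengths, they reach strengths of about $1/d$ at best.

Watanabe [7] showed that signs alone can force uniqueness, and he listed all the signed graphs for which they do. Up to reductions, the list consists of trees, single cycles and three exceptional families: a triple edge with mixed signs, cycles whose edges are doubled with opposite signs, and the repulsive $K_4$. These three families have degree at most four. His paper closes by proposing to combine signs with strengths, and to check the resulting condition theoretically or algorithmically.

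In this paper we find the limit of every such combination on regular graphs, when the strengths are confined to a common interval and the external fields are arbitrary. We prove an obstruction to uniqueness that holds for every choice of graph and signs, and we construct signed graphs that meet it exactly. They are the higher-degree members of the three exceptional families. Two of the constructions use parallel edges, as in [7]. The third is simple, and we prove its optimality for odd $d\ge99$.

For example, suppose that all strengths equal $J$ and that $d\ge6$ is even. Then some $d$-regular signed multigraph has a unique fixed point for all fields if and only if

$$\tanh\frac{2J}{3}\le\frac{2\sqrt{d-1}}{\sqrt3\,(d-2)}. \tag{1}$$

For large $d$ this exceeds the spin-glass instability point of the regular tree, $\tanh J=1/\sqrt{d-1}$, by a factor of $\sqrt3$.

Section 2 recalls the Bethe free energy and its Hessian. Section 3 reviews earlier conditions, states the results and works out examples. Section 4 contains the proofs, and Section 5 lists what remains open.

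## 2 Loopy Belief Propagation, Bethe free energy and its Hessian

Graphs $G=(V,E)$ are finite and have no loops. Parallel edges are allowed, and each carries its own messages. We consider the model

$$p(x)\propto\exp\Big(\sum_{e=ij\in E}J_ex_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V .$$

We call $J_e$ the *interaction*, $|J_e|$ its *strength*, and $h$ the *field*. A fixed point of LBP is a real solution of

$$\nu_{e\to j}=\operatorname{artanh}\Big(\tanh J_e\,\tanh\Big(h_i+\sum_{f\ni i,\ f\ne e}\nu_{f\to i}\Big)\Big),$$

with one equation for each orientation of each edge $e=ij$.

### 2.1 The Bethe free energy

Following [9], we use the magnetizations $m\in(-1,1)^V$ as the only variables. For an edge $e=ij$, let $q_e$ be the unique positive distribution on $\{\pm1\}^2$ with means $m_i,m_j$ and odds ratio

$$\frac{q_e(+,+)\,q_e(-,-)}{q_e(+,-)\,q_e(-,+)}=e^{4J_e}. \tag{2}$$

Let $S(m_i)$ be the negative entropy of a spin with mean $m_i$, and let $d_i$ be the degree of $i$. The Bethe free energy is $F_J(m)-h\cdot m$, where

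$$F_J(m)=\sum_{e=ij}\mathrm E_{q_e}\big[\log q_e-J_ex_ix_j\big]+\sum_i(1-d_i)S(m_i).$$

### 2.2 The Hessian and the graph zeta function

Let $\beta_e\in(-1,1)$ be the correlation coefficient of $q_e$, and put $u_i=1-m_i^2$. We use the following known facts.

**Theorem 1** ([2, 8, 9]; see [10, Section 2] for this form). *The function $F_J$ is real analytic on $(-1,1)^V$, and the following hold.*

1. *The LBP fixed points at field $h$ correspond bijectively to the solutions of $\nabla F_J(m)=h$.*
2. *$|\partial_iF_J(m)-\operatorname{artanh}m_i|\le\sum_{e\ni i}|J_e|$.*
3. *The matrix $\big(\sqrt{u_iu_j}\,\partial_i\partial_jF_J(m)\big)_{i,j}$ has the quadratic form*

$$Q_{J,m}(y)=\sum_iy_i^2+\sum_{e=ij}\frac{\beta_e^2(y_i^2+y_j^2)-2\beta_ey_iy_j}{1-\beta_e^2}. \tag{3}$$

The determinant of (3), multiplied by $\prod_e(1-\beta_e^2)$, is the reciprocal of the graph zeta function [8]. In [7] the weights $\beta_e$ range independently over a cube. Once the strengths are restricted, the weights are tied together through $m$, and our task is to control this dependence.

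## 3 Extremal signed graphs with a unique fixed point

### 3.1 Earlier conditions

The standard condition in terms of strengths takes the following form on regular graphs.

**Theorem 2** (Mooij and Kappen [6]). *If $G$ is $d$-regular and $(d-1)\tanh|J_e|<1$ for all $e$, then LBP converges to a unique fixed point for every field.*

This is sharp for attractive interactions [11], so an improvement has to use signs. Watanabe and Fukumizu [8] used them on graphs with two independent cycles, and [7] completed the case of unrestricted strengths. Leisenberger, Knoll and Pernkopf [12] gave sufficient conditions for convexity of $F_J$, one of which splits the Hessian into edge terms. We also split the Hessian, but we first pair edges of opposite signs or subtract a global sum of squares.

Our obstruction is a loss of convexity at nonzero magnetization. Its mean-field counterpart underlies Plefka's second condition for the TAP free energy [13]. Gufler, Schertzer and Schmidt [14] studied it for Gaussian random interactions, and they found magnetizations, depending on the interactions, at which the TAP Hessian has an eigenvalue of the wrong sign. To our knowledge, the best threshold over all graphs and signs has not been determined before.

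### 3.2 Statement of the main theorems

A *signed graph* $(G,s)$ has a sign $s_e\in\{\pm1\}$ on each edge. Fix $0\le a\le b<\infty$.

**Definition 1.** A signed graph is *$[a,b]$-unique* if LBP has exactly one fixed point for every field and all interactions with $a\le s_eJ_e\le b$.

The signed graphs classified in [7] are those that are $[0,b]$-unique for every $b$.

**Definition 2.** The signed graph $P_d^\pm$ has two vertices, joined by $\lceil d/2\rceil$ plus edges and $\lfloor d/2\rfloor$ minus edges. The *double* of a graph replaces each edge by two parallel edges of opposite signs. The complete graph on $n$ vertices with all signs minus is $K_n^-$.

For $J\in\mathbb R$ and $u\in[0,1]$, define

$$g_J(u)=\big(1+(e^{4J}-1)u\big)^{-1/2},\qquad A(u)=1-g_b(u),\qquad R(u)=g_{-a}(u)-1 .$$

Both $A$ and $R$ are nondecreasing and vanish at $0$. The function $A$ is concave and less than $1$, and $R$ is convex.

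**Theorem 3.** *For an integer $d\ge1$ and $0\le a\le b<\infty$, the following are equivalent.*

1. *Some $d$-regular signed graph, with parallel edges allowed, is $[a,b]$-unique.*
2. *For all $u\in[0,1]$,*
$$\lceil d/2\rceil A(u)-\lfloor d/2\rfloor R(u)\le2. \tag{4}$$
3. *$P_d^\pm$ is $[a,b]$-unique.*

*If $d$ is even, they are also equivalent to:*

4. *The double of every $(d/2)$-regular graph is $[a,b]$-unique.*

*If $d$ is odd and $d\ge99$, they are also equivalent to:*

5. *The simple graph $K_{d+1}^-$ is $[a,b]$-unique.*

The obstruction extends to irregular graphs and unequal strengths.

**Theorem 4.** *Let $G$ be any graph, and let $(J_e)$ be interactions for which LBP has a unique fixed point for every field.*

1. *We have $\sum_{e}\tanh^2(2J_e)\le6|V|$. The constant $6$ cannot be lowered, even for simple graphs.*
2. *If $G$ has average degree $d>4$ and all strengths are at least $J>0$, then (1) holds.*

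The classification in [7] can be checked efficiently. This feature is lost when the strengths are prescribed.

**Theorem 5.** *There are constants $d$ and $J>0$ for which it is coNP-hard to decide whether a given $d$-regular signed graph, with parallel edges allowed, is $[J,J]$-unique.*

By Lemma 1 below, deciding convexity of $F_J$ is therefore coNP-hard as well.

### 3.3 Examples

(Ex.1) *Small degree.* For $d\le4$, (4) holds for every interval because $A<1$. This recovers the triple edge and the doubled cycles of [7]. For $d\ge5$ and any $a$, (4) fails when $b$ is large.

(Ex.2) *An upper bound only.* If $a=0$, then $R=0$ and $\max A=1-e^{-2b}$. So (4) becomes

$$(\lceil d/2\rceil-1)\tanh b\le1 .$$

At large degree, signs improve Theorem 2 by a factor of two and no more.

(Ex.3) *Equal strengths.* If $a=b=J$ and $d\ge 4$ is even, Lemma 3 below turns (4) into (1). The resulting thresholds on the strength are as follows.

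| $d$ | Theorem 2 | best signs, strengths in $[0,J]$ | best signs, strengths equal to $J$ |
|---|---|---|---|
| 4 | 0.347 | $\infty$ | $\infty$ |
| 6 | 0.203 | 0.549 | 1.151 |
| 10 | 0.112 | 0.255 | 0.695 |
| 100 | 0.010 | 0.020 | 0.177 |
| large | $1/d$ | $2/d$ | $\sqrt{3/d}$ |

(Ex.4) *All intervals at large degree.* Let $a=c/\sqrt d$ and $b=a+\delta/d$, with $c,\delta\ge0$ fixed. We have $g_J(u)=1-2Ju+J^2(6u^2-4u)+O(|J|^3)$. Hence the left side of (4) converges uniformly to $\delta u+c^2(4u-6u^2)$. For large $d$, (4) therefore holds if $\delta<\delta^*(c)$ and fails if $\delta>\delta^*(c)$, where

$$\delta^*(c)=\min_{0<u\le1}\Big(\frac2u+6c^2u-4c^2\Big)=\begin{cases}2+2c^2,&c\le1/\sqrt3,\\ 4c(\sqrt3-c),&c\ge1/\sqrt3.\end{cases}$$

The admissible width of the interval starts at $2/d$, *increases* to $3/d$ at $c=\sqrt3/2$, and vanishes at $c=\sqrt3$.

The same asymptotic boundary holds for simple graphs. For odd $d$ this is condition 5. For even $d$, remove a vertex from $K_{d+2}^-$. Removal preserves uniqueness by Lemma 1: set $y_i=0$ in (3) and let $m_i\to1$, so that $\beta_e\to0$ on the edges at $i$.

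## 4 Proofs: conditions in terms of the Hessian

### 4.1 Convexity and edge inequalities

A *gauge* is a vector $\sigma\in\{\pm1\}^V$. For $e=ij$ we put $J^\sigma_e=\sigma_i\sigma_jJ_e$. The edge is *satisfied* if $\sigma_i\sigma_js_e=1$, and *frustrated* otherwise.

**Lemma 1.** *For fixed interactions $J$, the following are equivalent.*

1. *LBP has a unique fixed point for every field.*
2. *$F_J$ is convex.*
3. *$Q_{J^\sigma,m}(y)\ge0$ for all gauges $\sigma$, all $m$, and all $y\in[0,\infty)^V$.*

*Proof.* By Theorem 1, $F_J-\sum_iS(m_i)$ is Lipschitz. Thus $F_J-h\cdot m$ extends continuously to the closed cube. All its minimizers are interior, since $S$ has infinite slope at $\pm1$.

Assume 1. Any $m$ is stationary for the field $h=\nabla F_J(m)$, so it must be the minimizer for that field. The Hessian at $m$ is therefore positive semidefinite, which gives 2.

Assume 2. Two distinct stationary points would both be minimizers, and the free energy would be constant between them. By analyticity it would be constant on the whole chord of the cube through them. This gives a minimizer on the boundary, a contradiction. So 1 holds.

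Finally, replacing $(J,m_i,y_i)$ by $(J^\sigma,\sigma_im_i,\sigma_iy_i)$ multiplies $\beta_e$ by $\sigma_i\sigma_j$ and leaves (3) unchanged. Hence 2 and 3 are equivalent. $\square$

Put $\gamma_e=(1-\beta_e)/(1+\beta_e)$. The edge term of (3) equals $\frac{\beta_e^2}{1-\beta_e^2}(y_i-y_j)^2+(\gamma_e-1)y_iy_j$. Therefore

$$Q_{J,m}(y)\ge\sum_iy_i^2+\sum_{e=ij}(\gamma_e-1)y_iy_j,\qquad\text{with equality for constant }y. \tag{5}$$

Write $m_i=\cos\phi_i$ with $\phi_i\in(0,\pi)$, so that $\sqrt{u_i}=\sin\phi_i$. For a pair of vertices $i,j$, set

$$w=\sqrt{u_iu_j},\qquad v=\sin^2\frac{\phi_i+\phi_j}2,\qquad\lambda=\frac wv .$$

These numbers do not depend on the interactions, so parallel edges share them. Elementary trigonometric identities give

$$v(1-\lambda)=\sin^2\frac{\phi_i-\phi_j}2,\qquad(\sqrt{u_i}-\sqrt{u_j})^2=4v(1-v)(1-\lambda)\le1-\lambda . \tag{6}$$

In particular, $0<\lambda\le1$.

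**Lemma 2.** *Let $e=ij$ have interaction $J$, and let $T=\tanh2J$. Then*

$$\gamma_e=\sqrt{\frac{1-T\cos(\phi_i-\phi_j)}{1-T\cos(\phi_i+\phi_j)}}\qquad\text{and}\qquad\gamma_e-1\ge\lambda\,(g_J(v)-1). \tag{7}$$

*If $m_i=m_j$, then $\gamma_e=g_J(u_i)$.*

*Proof.* Let $\chi=\mathrm E_{q_e}[x_ix_j]=m_im_j+\beta_ew$. Equation (2) reads

$$e^{4J}=\frac{(1+\chi)^2-(m_i+m_j)^2}{(1-\chi)^2-(m_i-m_j)^2}.$$

Since $1-m_i^2-m_j^2=w^2-m_i^2m_j^2$, this is equivalent to

$$T=\frac{2\beta_e}{w(1+\beta_e^2)+2m_im_j\beta_e},\qquad\text{that is,}\qquad\frac{2\beta_e}{1+\beta_e^2}=\frac{Tw}{1-Tm_im_j}.$$

The formula for $\gamma_e$ follows from $m_im_j\pm w=\cos(\phi_i\mp\phi_j)$.

Put $z=\cos(\phi_i+\phi_j)=1-2v$. The function $t\mapsto\sqrt{(1-Tt)/(1-Tz)}$ is concave for either sign of $T$. It equals $1$ at $t=z$ and $g_J(v)$ at $t=1$. Since $\cos(\phi_i-\phi_j)=(1-\lambda)z+\lambda$, concavity gives the inequality. If $m_i=m_j$, then $\lambda=1$ and $v=u_i$, and equality holds. $\square$

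The function $g_J(v)$ decreases in $J$. So if $a\le s_eJ_e\le b$, the coefficients of (5) for the interactions $J^\sigma$ obey

$$\gamma_e-1\ge\begin{cases}-\lambda A(v)&\text{if $e$ is satisfied},\\ \phantom{-}\lambda R(v)&\text{if $e$ is frustrated}.\end{cases} \tag{8}$$

**Lemma 3.** *For $J>0$, let $\Delta_J=2-g_J-g_{-J}$, $T=\tanh2J$ and $\theta=\tanh(2J/3)$.*

1. *The maximum of $\Delta_J$ on $[0,1]$ is $\Delta^*=2-2(1+3\theta^2)^{-1/2}$. It is attained at $u^*=(1-\theta/T)/2\in(0,1/2)$.*
2. *For $u\le1/2$, $\Delta_J(u)$ is nondecreasing in $J$.*
3. *$\Delta_J(1/3)\ge T^2/3$.*

*Proof.* With $z=1-2u$ we have $g_{\pm J}(u)=\sqrt{(1\mp T)/(1\mp Tz)}$. The function $\Delta_J$ is concave, and its derivative vanishes when

$$\Big(\frac{1+Tz}{1-Tz}\Big)^3=\frac{1+T}{1-T},$$

that is, when $Tz=\theta$. The triple-angle formula gives $1\mp T=(1\mp\theta)^3/(1+3\theta^2)$. Hence $g_{\pm J}(u^*)=(1\mp\theta)/\sqrt{1+3\theta^2}$, which proves 1.

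For the other two statements, differentiate in $T$:

$$\partial_T\Delta_J(u)=\frac{1-z}2\big(f(T)-f(-T)\big),\qquad f(T)=(1-T)^{-1/2}(1-Tz)^{-3/2}.$$

For $z\ge0$ the Taylor coefficients of $f$ are nonnegative, so $f(T)-f(-T)\ge(1+3z)T$. This proves 2. Integrating at $z=1/3$ proves 3. $\square$

### 4.2 Proof of Theorem 3

Each of 3, 4 and 5 implies 1. It suffices to prove that 1 implies 2, and that 2 implies the others. For the latter implications we verify condition 3 of Lemma 1. We fix admissible interactions, a gauge $\sigma$, a point $m$ and a vector $y\ge0$, and write $Q=Q_{J^\sigma,m}(y)$.

*Proof of $1\Rightarrow2$.* Choose a gauge that satisfies as many edges as possible. Every vertex then meets at least $\lceil d/2\rceil$ satisfied edges, since otherwise flipping it would increase their number. Give strength $b$ to the satisfied edges and strength $a$ to the frustrated ones. For $u\in(0,1]$, take $m_i=\sqrt{1-u}$ and $y_i=1$ for all $i$. Lemmas 1 and 2 and the equality case of (5) give

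$$0\le Q_{J^\sigma,m}(y)\le\frac{|V|}2\Big(2-\lceil d/2\rceil A(u)+\lfloor d/2\rfloor R(u)\Big).\qquad\square$$

*Proof of $2\Rightarrow3$.* Any gauge satisfies at most $\lceil d/2\rceil$ edges of $P_d^\pm$. By (5), (8) and (4), we have $Q\ge y_1^2+y_2^2-2\lambda y_1y_2\ge0$. $\square$

*Proof of $2\Rightarrow4$.* Any gauge satisfies exactly one edge of each opposite pair. By (8) and (4), the pair contributes to (5) at least

$$-\lambda\big(A(v)-R(v)\big)y_iy_j\ge-\frac4d\,y_iy_j\ge-\frac2d(y_i^2+y_j^2).$$

Each vertex lies in $d/2$ pairs, so $Q\ge0$. $\square$

*Proof of $2\Rightarrow5$.* A simple graph has no opposite pairs, so the cancellation has to come from a global sum of squares. For odd $d$, (4) says that $(d+1)A-(d-1)R\le4$. Equivalently,

$$L(u):=\frac{dA(u)-2}{d-1}\ \le\ U(u):=\frac{dR(u)+2}{d+1}\qquad(0\le u\le1).$$

Here $L$ is concave and $U$ is convex. The coefficients of the sum of squares will come from a line between them.

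**Claim 1.** *There is a function $\ell(u)=\ell_0+\ell_1u$ with $L\le\ell\le U$ on $[0,1]$ and*

$$0\le(d+1)\ell_0\le\tfrac54,\qquad0\le\ell_1\le\tfrac7{10}.$$

*Proof of Claim 1.* The maximum of $(d+1)A-(d-1)R$ is continuous in $b$ and tends to $d+1$ as $b\to\infty$. Increasing $b$ raises $L$ and leaves $U$ unchanged. We may therefore assume that the maximum equals $4$. Let it be attained at $u_0\in(0,1]$, and put $\alpha=A(u_0)$ and $\rho=R(u_0)$. Then

$$(d-1)(\alpha-\rho)=4-2\alpha\in(2,4). \tag{9}$$

The identity $ug_J'(u)=(g_J^3-g_J)/2$ gives

$$\tilde\alpha:=\alpha-u_0A'(u_0)=\frac{\alpha^2(3-\alpha)}2,\qquad\tilde\rho:=u_0R'(u_0)-\rho=\frac{\rho^2(3+\rho)}2 .$$

The derivative of $(d+1)A-(d-1)R$ at $u_0$ is nonnegative, and it is zero if $u_0<1$. Hence

$$(d+1)\tilde\alpha+(d-1)\tilde\rho\le4,\qquad\text{with equality if }u_0<1. \tag{10}$$

In particular $\alpha^2\le\tilde\alpha\le4/(d+1)$, so $\alpha\le1/5$. Next,

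$$\tilde\alpha-\tilde\rho=\frac{\alpha+\rho}2\Big(3(\alpha-\rho)-(\alpha^2-\alpha\rho+\rho^2)\Big).$$

By (9) we have $0\le\rho<\alpha$ and $\alpha^2-\alpha\rho+\rho^2\le\alpha^2<6/(d-1)<3(\alpha-\rho)$. Therefore

$$0\le\tilde\alpha-\tilde\rho\le\frac{12\alpha}{d-1}. \tag{11}$$

*The intercept.* The tangent lines of $L$ and $U$ at $u_0$ both pass through $(u_0,L(u_0))$. Their values at $0$ are

$$c_L=\frac{d\tilde\alpha-2}{d-1},\qquad c_U=\frac{2-d\tilde\rho}{d+1}.$$

By (10), $c_L\le c_U$, with equality if $u_0<1$. So in both cases, every line through $(u_0,L(u_0))$ with intercept in $[c_L,c_U]$ lies between the two tangents on $[0,1]$. It therefore lies between $L$ and $U$, and its slope is at least $U'(u_0)\ge0$.

Inequalities (10) and (11) give $2d\tilde\rho\le4$ and $2d\tilde\alpha\le4+12\alpha$. Thus $c_U\ge0$ and $c_L\le6\alpha/(d-1)$. We take the line with $\ell_0=\max(0,c_L)$. It satisfies

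$$(d+1)\ell_0\le\frac65\cdot\frac{100}{98}<\frac54 .$$

*The slope.* We have $\ell_1u_0\le L(u_0)\le\alpha$, which settles the case $u_0=1$. Suppose that $u_0<1$. Equality in (10), together with (11), gives $3\alpha^2/2\ge\tilde\alpha\ge2/d$. By (9) and $d\ge99$,

$$\frac{\alpha-\rho}{\alpha}\le\frac{2\sqrt{3d}}{d-1}<0.36 .$$

So $\rho>0$ and $(\alpha-\rho)/\rho<0.57$. Since $a\le b$, we have $\frac1{1-e^{-4a}}-\frac1{e^{4b}-1}\ge1$. Divide this by $u_0$ and use the definitions of $\rho$ and $\alpha$:

$$\frac1{u_0}\le\frac1{1-(1+\rho)^{-2}}-\frac1{(1-\alpha)^{-2}-1}=2+\frac1{\rho(2+\rho)}-\frac1{\alpha(2-\alpha)}\le2+\frac{\alpha-\rho}{2\alpha\rho}.$$

Hence $\ell_1\le\alpha/u_0\le2\alpha+(\alpha-\rho)/(2\rho)<0.7$. ∎

Put $\eta(u)=(2-\ell(u))/d$, which is positive on $[0,1]$.

**Claim 2.** *Every edge $e=ij$ of $K_{d+1}^-$ satisfies*

$$\gamma_e-1-\sigma_i\sigma_j\,\ell(w)+\sqrt{\eta(u_i)\eta(u_j)}\ge0 .$$

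*Proof of Claim 2.* The edge is frustrated if $\sigma_i\sigma_j=1$, and satisfied otherwise. In these two cases define, respectively,

$$D=R-\ell+\eta=\frac{d+1}d(U-\ell),\qquad D=-A+\ell+\eta=\frac{d-1}d(\ell-L).$$

In both cases Claim 1 gives $D\ge0$ and $D(0)\ge(2-(d+1)\ell_0)/d\ge3/(4d)$. The functions $\ell$ and $\eta$ are affine, $w=\lambda v$, and $A(0)=R(0)=0$. So (8) yields

$$\gamma_e-1-\sigma_i\sigma_j\,\ell(w)+\eta(w)\ge\lambda D(v)+(1-\lambda)D(0)\ge\frac{3(1-\lambda)}{4d}. \tag{12}$$

It remains to replace $\eta(w)$ by the geometric mean. Put $N=2-\ell_0\ge1.98$, so that $d\,\eta(u)=N-\ell_1u$. We have

$$(N-\ell_1w)^2-(N-\ell_1u_i)(N-\ell_1u_j)=N\ell_1(\sqrt{u_i}-\sqrt{u_j})^2 .$$

Each of the three factors on the left is at least $N-\ell_1$. Using (6), we obtain

$$\eta(w)-\sqrt{\eta(u_i)\eta(u_j)}\le\frac{N\ell_1}{2(N-\ell_1)}\cdot\frac{1-\lambda}d\le\frac{0.55\,(1-\lambda)}d .$$

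Together with (12), this proves the claim. ∎

Now consider the nonnegative quantity

$$W=\frac{\ell_0}2\Big(\sum_i\sigma_iy_i\Big)^2+\frac{\ell_1}2\Big(\sum_i\sigma_i\sqrt{u_i}\,y_i\Big)^2=\frac12\sum_i\ell(u_i)y_i^2+\sum_{i<j}\sigma_i\sigma_j\,\ell(\sqrt{u_iu_j})\,y_iy_j .$$

Subtract it from (5), and distribute each remaining diagonal term equally among the $d$ edges at its vertex. This gives

$$Q-W\ge\sum_{e=ij}\Big[\frac{\eta(u_i)y_i^2+\eta(u_j)y_j^2}2+\big(\gamma_e-1-\sigma_i\sigma_j\,\ell(\sqrt{u_iu_j})\big)y_iy_j\Big].$$

Every bracket is nonnegative, by the arithmetic–geometric mean inequality and Claim 2. Hence $Q\ge W\ge0$. $\square$

### 4.3 Proof of Theorem 4

Take $m_i=\sqrt{1-u}$ and $y_i=1$ for all $i$. By Lemmas 1 and 2, every gauge satisfies $|V|+\sum_e(g_{J_e^\sigma}(u)-1)\ge0$. Averaging over all gauges gives

$$\sum_e\Delta_{|J_e|}(u)\le2|V|\qquad(0<u\le1), \tag{13}$$

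where $\Delta_0=0$.

Setting $u=1/3$ and using Lemma 3 gives the inequality in statement 1. For sharpness, fix $0<c<\sqrt3$. By Ex.4 with $\delta=0$, the graph $K_{d+1}^-$ with strengths $c/\sqrt d$ has a unique fixed point for every field when $d$ is odd and large. For these models, $|V|^{-1}\sum_e\tanh^2(2J_e)\to2c^2$, which can be made arbitrarily close to $6$.

For statement 2, apply (13) at the maximizer $u^*$ of $\Delta_J$. By Lemma 3, every term is at least $\Delta^*$, so $d\Delta^*\le4$. This says that $1+3\theta^2\le d^2/(d-2)^2$, which is (1). $\square$

### 4.4 Proof of Theorem 5

We add a Max-Cut instance to a double that is close to its threshold. For a cubic graph $H$ on $n$ vertices, put

$$\mu(H)=\max_\sigma\Big(-\frac2n\sum_{ij\in E(H)}\sigma_i\sigma_j\Big)\ge0 .$$

This is an increasing affine function of the fraction of edges in a maximum cut. We use two standard results.

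- There are constants $0\le\mu_0<\mu_1$ such that it is NP-hard to distinguish $\mu(H)\ge\mu_1$ from $\mu(H)\le\mu_0$ [15].
- There is a constant $k_0$ such that, for every even $n$, one can construct in polynomial time a loopless $k_0$-regular multigraph $X$ on $n$ vertices with $\sum_{ij\in E(X)}(y_i-y_j)^2\ge\|y-\bar y\mathbf 1\|^2$ for all $y$. Here $\bar y$ is the mean of $y$.

For the second, take a constant-degree expander on $n/2$ vertices (see, e.g., [16]), add a loop at each vertex, pass to the bipartite double cover, and repeat each edge a constant number of times.

Let $G$ consist of $H$, with all signs minus, and $r$ copies of the double of $X$ on the same vertex set. Put $k=rk_0$, so that $G$ is $(2k+3)$-regular. In the notation of Lemma 3, as $J\to0$ we have

$$\Delta^*\sim\tfrac43J^2,\qquad u^*\to\tfrac13,\qquad\Delta_J''=-24J^2+O(J^3)\ \text{ uniformly on }[0,1].$$

For large $r$, the intermediate value theorem gives $J\in(0,2/\sqrt k)$ with

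$$1-\frac{k\Delta^*}2=Ju^*\,\frac{\mu_0+\mu_1}2 . \tag{14}$$

Then $kJ^2\to3/2$ as $r\to\infty$. Give every edge strength $J$. The implied constants below do not depend on $n$, $H$ or $r$. In a gauge $\sigma$, (7) shows that an edge $e=ij$ of $H$ has

$$\gamma_e-1=2J\sigma_i\sigma_j\sqrt{u_iu_j}+O(J^2). \tag{15}$$

*The case $\mu(H)\ge\mu_1$.* Take an optimal gauge, $m_i=\sqrt{1-u^*}$ and $y_i=n^{-1/2}$. Then

$$Q=1-\frac{k\Delta^*}2-Ju^*\mu(H)+O(J^2).$$

By (14) this is negative for large $r$, so $G$ is not $[J,J]$-unique.

*The case $\mu(H)\le\mu_0$.* Take any $\sigma$, any $m$, and any $y\ge0$ with $\|y\|=1$. Put

$$\varepsilon_i=\sqrt{u_i}-\sqrt{u^*},\qquad M=\|y-\bar y\mathbf 1\|+\|(\varepsilon_iy_i)_i\| .$$

The vectors $(\sqrt{u_i}\,y_i)_i$ and $\sqrt{u^*}\,\bar y\mathbf 1$ have norm at most $1$ and are at distance at most $M$. Any signed adjacency matrix of $H$ has norm at most $3$. By (15), the edges of $H$ therefore contribute to (5) at least

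$$-Ju^*\mu_0-6JM-O(J^2).$$

By (8), an opposite pair contributes at least $-\lambda\Delta_J(v)y_iy_j$. For small $J$,

$$\Delta^*-\lambda\Delta_J(v)\ge J^2\big(1-\lambda+\lambda(v-u^*)^2\big)\ge J^2\max\{1-\lambda,\,(v-u^*)^2\}.$$

By (6), $|\sqrt{u_i}-\sqrt v|\le|\phi_i-\phi_j|/2\le2\sqrt{1-\lambda}$. Also $|\sqrt v-\sqrt{u^*}|\le2|v-u^*|$, because $u^*\ge1/4$. The same bounds hold for $j$, so the maximum above is at least $(\varepsilon_i^2+\varepsilon_j^2)/32$. The pair thus contributes at least

$$-\frac{\Delta^*}2(y_i^2+y_j^2)+\frac{\Delta^*}2(y_i-y_j)^2+\frac{J^2}{32}(\varepsilon_i^2+\varepsilon_j^2)y_iy_j .$$

We have $\Delta^*\ge J^2$, $\varepsilon_i^2\le1$ and $y_i^2\le2y_iy_j+2(y_i-y_j)^2$. Hence the last two terms add up to at least

$$\frac{J^2}{64}\Big((y_i-y_j)^2+\varepsilon_i^2y_i^2+\varepsilon_j^2y_j^2\Big).$$

Sum over all pairs, and use the expansion of $X$ and (14):

$$Q\ge Ju^*\,\frac{\mu_1-\mu_0}2+\frac{rJ^2}{128}M^2-6JM-O(J^2).$$

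Since $rJ^2$ is bounded away from zero, the two terms involving $M$ add up to at least $-O(J^2)$. So $Q>0$ for large $r$, and $G$ is $[J,J]$-unique by Lemma 1.

Fixing one sufficiently large $r$ fixes $d$ and $J$ and completes the reduction. $\square$

## 5 Concluding remarks

We have determined, for every degree and every interval of strengths, whether some regular signed graph guarantees a unique LBP fixed point for all fields. The exceptional graphs of [7] are the first members of the extremal families. Signs gain a factor of two at large degree when the strengths are only bounded above. They gain a factor of order $\sqrt d$ when the strengths are also bounded below closely enough, because frustrated edges can then no longer be switched off.

Some questions remain. For simple graphs we have the exact answer in odd degrees $d\ge99$, but only the asymptotic answer in large even degrees. We have not determined whether $K_{d+1}^-$ is extremal for odd $d$ between $5$ and $97$. All our extremal graphs have many short cycles, and we do not know the best constant under a girth constraint. Finally, our theorems concern uniqueness only. They do not assert that the iteration converges, and the experiments in [7] indicate that it can fail to converge already on a doubled cycle.
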